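# Near-Optimal Feature Subsets from the Fourier Measure: A Short and Distribution-Free Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A criterion for selecting features should come with a guarantee on the classification error of the features it selects. Heidari, Sreedharan, Shamir and Szpankowski gave such a guarantee for a measure built from the Fourier expansion of correlated binary variables. Their proof compares the estimated Fourier basis with the true one, and then controls the bias and the fluctuations of the measure. We give a proof that needs none of these steps. On every training set of size $n$, the rescaled measure of a $k$-element subset is within $2^k/n$ of one minus twice its minimum training error. The guarantee then follows from one application of Hoeffding's inequality with a union bound. The resulting bound is stronger than the original one, as it has neither a distribution-dependent constant nor an unspecified remainder.

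## I. Introduction

In supervised feature selection, one must choose $k$ out of $d$ features, using only a training set, so that the label remains as predictable as possible. The features may be correlated, and the label may depend on them in a noisy and nonlinear way. Heidari, Sreedharan, Shamir and Szpankowski [1], [2] address this problem by orthogonalizing the parity functions on the training set. They expand the label in the resulting basis and score each subset by a corrected empirical $1$-norm of the expansion, denoted by $M_n$.

Their main result [1, Theorem 3] compares a maximizer $\hat{\mathcal J}_n$ of $M_n$ with a subset $\mathcal J^*$ that minimizes the Bayes error $L_D$. For binary features and $\gamma\in(0,1/2)$, it states that, with probability at least $1-\delta$,

$$
L_D(\hat{\mathcal J}_n)\le L_D(\mathcal J^*)+\sqrt{\frac{8k\,2^{2k}c_k^2}{n-1}\log\frac d\delta}+O(n^{-\gamma}). \tag{1}
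$$

Here $c_k=\max_{|\mathcal S|\le k}\|\psi_{\mathcal S}\|_\infty^2$, where the $\psi_{\mathcal S}$ are the parities orthonormalized under the true distribution. Since $\psi_\emptyset\equiv1$, we have $c_k\ge1$. A single highly biased feature can make $c_k$ arbitrarily large.

In this paper, we prove (1) by comparing $M_n$ with the training error. The comparison is deterministic, and the true Fourier basis never enters the argument.

### A. Main Contributions

*1) A short proof:* The argument in [1, Appendices B and C] has four auxiliary lemmas. They bound the errors in the estimated means and variances, pass these errors to the parities, pass them on to the measure, and bound the bias of the measure. A bounded-differences estimate and McDiarmid's inequality then give concentration. We replace this chain with one lemma, proved by an orthogonal projection and the triangle inequality, followed by Hoeffding's inequality. No result of [1] is assumed.

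*2) A stronger bound:* For the same measure and every distribution, Theorem 1 gives (1) with $c_k$ replaced by $1$ and the term $O(n^{-\gamma})$ deleted. It also shows that an excess error of $\epsilon\in(0,1)$ is reached with $O\big((2^k+k\log d+\log(1/\delta))/\epsilon^2\big)$ samples.

*3) A formula for the measure:* As a by-product, we show that $M_n$ can be computed by counting, without any orthogonalization (Proposition 1).

### B. Related Works

The measure and its guarantee are due to [1], [2]. Our comparisons and statement numbers refer to the April 2021 manuscript of [1]. The unsupervised part of that work was generalized by Yaghooti, Raviv and Sinopoli [3], and is not considered here.

The closest later work is by Heidari and Szpankowski [4]. They learn $k$-juntas, that is, Boolean functions of at most $k$ features, under arbitrary distributions. Their analysis relates the sign of an empirical least-squares fit to the training error and applies VC theory, which is close in spirit to ours. However, their algorithms select a subset by square loss or by training error, and not by $M_n$.

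Each of our ingredients is known. Under the uniform distribution, the Fourier description of the best junta on a given subset appears in Gopalan, Kalai and Klivans [5]. Arpe and Mossel [6] work with the equivalent majority votes. Identity (5) below is the empirical form of the identity behind [1, Theorem 2], and we prove it directly. Estimate (6) rests on the familiar fact that the diagonal of a least-squares hat matrix sums to its rank [7]. The final step is the textbook analysis of empirical risk minimization over a finite class [8, Ch. 4]. Our contribution is to observe that these facts make the maximization of $M_n$ an approximate empirical risk minimization, which suffices for (1). We are not aware of an earlier proof of (1) along these lines.

**Notations:** We write $[d]=\{1,\dots,d\}$, and $\mathbf x^{\mathcal J}$ for the restriction of $\mathbf x$ to the coordinates in $\mathcal J$. Logarithms are natural, and $\mathsf{sign}[0]=1$. For $u,v\in\mathbb R^n$, let $\langle u,v\rangle_n=\frac1n\sum_i u_iv_i$.

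## II. Fourier Expansion on the Training Set

Fix samples $(\mathbf x_i,y_i)\in\{-1,1\}^d\times\{-1,1\}$, $i\in[n]$, with repetitions allowed, and let $\mathbf y=(y_1,\dots,y_n)$. In inner products and spans, a function $h$ of the features stands for the vector $(h(\mathbf x_1),\dots,h(\mathbf x_n))$. For $\mathcal J\subseteq[d]$, let $V_{\mathcal J}\subseteq\mathbb R^n$ be the subspace formed by the real functions of $\mathbf x^{\mathcal J}$.

Let $\hat\mu_j$ and $\hat\sigma_j$ be the empirical mean and standard deviation of feature $j$. If the feature is constant on the sample, set $\hat\sigma_j=1$. The empirical parities are

$$
\hat\phi_{\mathcal S}(\mathbf x)=\prod_{j\in\mathcal S}\frac{x_j-\hat\mu_j}{\hat\sigma_j},\qquad \mathcal S\subseteq\mathcal J.
$$

They span $V_{\mathcal J}$. Indeed, every function of the binary vector $\mathbf x^{\mathcal J}$ is a multilinear polynomial, and substituting $x_j=\hat\mu_j+\hat\sigma_j\hat\phi_{\{j\}}$ turns it into a linear combination of parities.

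As in [1, Sections III-C and III-D, Appendix B], the parities are orthogonalized with respect to $\mathcal J$. That is, the Gram–Schmidt process is applied to $(\hat\phi_{\mathcal S})_{\mathcal S\subseteq\mathcal J}$ under $\langle\cdot,\cdot\rangle_n$, with output zero whenever a residual has norm zero. Call the outputs $\hat\psi_{\mathcal S}$. The nonzero ones form an orthonormal basis of $V_{\mathcal J}$. Hence the empirical Fourier expansion

$$
\hat f^{\subseteq\mathcal J}=\sum_{\mathcal S\subseteq\mathcal J}\langle\mathbf y,\hat\psi_{\mathcal S}\rangle_n\,\hat\psi_{\mathcal S} \tag{2}
$$

is the orthogonal projection of $\mathbf y$ onto $V_{\mathcal J}$.

## III. Supervised Feature Selection

### A. Problem Formulation

Suppose that $n\ge2$ samples are drawn independently from an arbitrary distribution $D$ on $\{-1,1\}^d\times\{-1,1\}$. We assume $1\le k<d$, since for $k=0$ or $k=d$ there is only one candidate subset and nothing to prove.

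Let $\mathcal G_{\mathcal J}$ be the set of predictors $g:\{-1,1\}^d\to\{-1,1\}$ that depend only on $\mathbf x^{\mathcal J}$. The true error and the training error of a predictor are

$$
L_D(g)=\mathbb P_D\{Y\ne g(\mathbf X)\},\qquad \hat L(g)=\frac1n\sum_{i=1}^n\mathbf 1\{y_i\ne g(\mathbf x_i)\}.
$$

We write $L_D(\mathcal J)$ and $\hat L(\mathcal J)$ for their respective minima over $\mathcal G_{\mathcal J}$. Let $\mathcal J^*$ minimize $L_D(\mathcal J)$ over the $k$-element subsets of $[d]$.

### B. The Measure and the Training Error

The measure defined in [1, eq. (10)] is

$$
M_n(\mathcal J)=\frac1{n-1}\sum_{i=1}^n\Big|\hat f^{\subseteq\mathcal J}(\mathbf x_i)-\frac{y_i}{n}\sum_{\mathcal S\subseteq\mathcal J}\hat\psi_{\mathcal S}(\mathbf x_i)^2\Big|. \tag{3}
$$

An individual value $\hat\psi_{\mathcal S}(\mathbf x_i)^2$ can be large. However, only its average over the sample matters below, and this average is $0$ or $1$ by construction. This is why $c_k$ is not needed.

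**Lemma 1.** *For every training set and every $k$-element subset $\mathcal J$,*

$$
\Big|\frac{n-1}{n}M_n(\mathcal J)-\big(1-2\hat L(\mathcal J)\big)\Big|\le\frac{2^k}{n}. \tag{4}
$$

*Proof:* Write $\hat f=\hat f^{\subseteq\mathcal J}$. Every $g\in\mathcal G_{\mathcal J}$ lies in $V_{\mathcal J}$, and $\mathbf y-\hat f$ is orthogonal to $V_{\mathcal J}$. Therefore,

$$
1-2\hat L(g)=\langle\mathbf y,g\rangle_n=\langle\hat f,g\rangle_n\le\frac1n\sum_i|\hat f(\mathbf x_i)|,
$$

with equality for $g=\mathsf{sign}[\hat f]\in\mathcal G_{\mathcal J}$. Hence,

$$
1-2\hat L(\mathcal J)=\frac1n\sum_i|\hat f(\mathbf x_i)|. \tag{5}
$$

By (3) and the triangle inequality, $\frac{n-1}{n}M_n(\mathcal J)$ differs from the right-hand side of (5) by at most

$$
\frac1{n^2}\sum_i\sum_{\mathcal S\subseteq\mathcal J}\hat\psi_{\mathcal S}(\mathbf x_i)^2=\frac1n\sum_{\mathcal S\subseteq\mathcal J}\langle\hat\psi_{\mathcal S},\hat\psi_{\mathcal S}\rangle_n\le\frac{2^k}{n}. \tag{6}
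$$

This proves (4). ■

### C. Optimality of the Selected Subset

The only probabilistic result we cite is Hoeffding's inequality [9]. It states that if $Z_1,\dots,Z_n$ are i.i.d. with values in $[-1,1]$, then for every $t>0$,

$$
\mathbb P\Big\{\mathbb E[Z_1]-\frac1n\sum_iZ_i\ge t\Big\}\le e^{-nt^2/2}.
$$

**Theorem 1.** *Let $\hat{\mathcal J}_n$ be any maximizer of $M_n$ over the $k$-element subsets of $[d]$, and let $N=\binom dk2^{2^k}$. For every distribution $D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
L_D(\hat{\mathcal J}_n)-L_D(\mathcal J^*)\;\le\;\frac{2^k}{n}+\sqrt{\frac2n\log\frac N\delta}\;\le\;\sqrt{\frac{8k\,2^{2k}}{n}\log\frac d\delta}. \tag{7}
$$

*In particular, (1) holds, even without its term $O(n^{-\gamma})$.*

*Proof:* Choose $\hat g\in\mathcal G_{\hat{\mathcal J}_n}$ with minimum training error, and fix $g^*\in\mathcal G_{\mathcal J^*}$ with minimum true error. Since $M_n(\hat{\mathcal J}_n)\ge M_n(\mathcal J^*)$, applying Lemma 1 to both subsets gives

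$$
\hat L(\hat g)=\hat L(\hat{\mathcal J}_n)\le\hat L(\mathcal J^*)+\frac{2^k}n\le\hat L(g^*)+\frac{2^k}n. \tag{8}
$$

The class $\mathcal G=\bigcup_{|\mathcal J|=k}\mathcal G_{\mathcal J}$ has at most $N$ members. Set $t=\sqrt{(2/n)\log(N/\delta)}$. For each fixed $g\in\mathcal G$, apply Hoeffding's inequality to

$$
Z_i=\mathbf 1\{y_i\ne g(\mathbf x_i)\}-\mathbf 1\{y_i\ne g^*(\mathbf x_i)\}.
$$

By the union bound, with probability at least $1-Ne^{-nt^2/2}=1-\delta$,

$$
L_D(g)-L_D(g^*)\le\hat L(g)-\hat L(g^*)+t\qquad\text{for all }g\in\mathcal G.
$$

On this event, taking $g=\hat g$ and using (8) gives

$$
L_D(\hat{\mathcal J}_n)-L_D(\mathcal J^*)\le L_D(\hat g)-L_D(g^*)\le\frac{2^k}n+t,
$$

which is the first inequality in (7).

It remains to compare constants. Put $\ell=\log(d/\delta)$ and $r=\sqrt{2k\,2^{2k}\ell/n}$. As $d\ge2$, we have $\ell\ge\log2>1/2$, and so $2^k/n\le r$. Also,

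$$
\log\frac N\delta\le2^k\log2+k\log d+\log\frac1\delta\le(2^k+k)\,\ell\le k\,2^{2k}\ell,
$$

so $t\le r$. Thus $2^k/n+t\le2r$, which is the second inequality in (7). Finally, (1) follows because $c_k\ge1$ and $1/n\le1/(n-1)$. ■

**Remark 1.** The proof uses only that the nonzero $\hat\psi_{\mathcal S}$ form an orthonormal basis of $V_{\mathcal J}$. It therefore applies to any ordering in the Gram–Schmidt process. It also applies to any values of $\hat\mu_j$ and $\hat\sigma_j\neq0$, including estimates from a separate sample, as in [1, Appendix C].

**Remark 2.** Like [1, Theorem 3], Theorem 1 concerns exact orthogonalization and exhaustive search. It makes no claim about the thresholded, fixed-depth algorithms of [1, Section IV].

## IV. Computing the Measure

The projection viewpoint also gives an exact formula for $M_n$, which is not needed for Theorem 1. Partition the sample indices into nonempty cells according to the value of $\mathbf x_i^{\mathcal J}$. For a cell $C$, let $s_C=\sum_{i\in C}y_i$.

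**Proposition 1.** *For every training set and every subset $\mathcal J$,*

$$
M_n(\mathcal J)=\frac1{n-1}\sum_C\left[\Big(1-\frac1{|C|}\Big)|s_C|+\mathbf 1\{s_C=0\}\right].
$$

*Proof:* The space $V_{\mathcal J}$ consists of the vectors that are constant on each cell, so the orthogonal projection onto it averages over cells. The matrix of this projection has entries $\frac1n\sum_{\mathcal S}\hat\psi_{\mathcal S}(\mathbf x_i)\hat\psi_{\mathcal S}(\mathbf x_{i'})$. Hence, for $i\in C$,

$$
\hat f^{\subseteq\mathcal J}(\mathbf x_i)=\frac{s_C}{|C|},\qquad\frac1n\sum_{\mathcal S\subseteq\mathcal J}\hat\psi_{\mathcal S}(\mathbf x_i)^2=\frac1{|C|}.
$$

The cell $C$ therefore contributes $\frac1{|C|}\sum_{i\in C}|s_C-y_i|$ to the sum in (3). If $s_C=0$, the contribution is $1$. Otherwise $|s_C|\ge1$, so $|s_C-y_i|=|s_C|-\mathsf{sign}[s_C]\,y_i$, and the contribution is $|s_C|-|s_C|/|C|$. ■

The cells can be found by radix sort. Thus, for binary features, the measure of a $k$-element subset can be evaluated exactly with $O(nk)$ operations.

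## References

[1] M. Heidari, J. Sreedharan, G. Shamir, and W. Szpankowski, "Sufficiently informative and relevant features: An information-theoretic and Fourier-based characterization," manuscript IT-21-0232, April 2021. Journal version: *IEEE Transactions on Information Theory*, 2022.

[2] M. Heidari, J. Sreedharan, G. I. Shamir, and W. Szpankowski, "Finding relevant information via a discrete Fourier expansion," in *Proc. 38th International Conference on Machine Learning*, PMLR 139, 2021, pp. 4181–4191.

[3] B. Yaghooti, N. Raviv, and B. Sinopoli, "Gram-Schmidt methods for unsupervised feature extraction and selection," arXiv:2311.09386.

[4] M. Heidari and W. Szpankowski, "Agnostic PAC learning of $k$-juntas using $L_2$-polynomial regression," arXiv:2303.04859, 2023.

[5] P. Gopalan, A. T. Kalai, and A. R. Klivans, "Agnostically learning decision trees," in *Proc. 40th ACM Symposium on Theory of Computing*, 2008.

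[6] J. Arpe and E. Mossel, "Agnostically learning juntas from random walks," arXiv:0806.4210, 2008.

[7] D. C. Hoaglin and R. E. Welsch, "The hat matrix in regression and ANOVA," *The American Statistician*, vol. 32, no. 1, pp. 17–22, 1978.

[8] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
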